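# Pressure Extrapolation is Dual Optimistic Ascent: Stable High-Order Splitting for Incompressible Flow on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting schemes advance an incompressible flow with one velocity solve and one pressure Poisson solve per step. Fully high-order schemes of this kind have been proved stable on smooth domains, through an estimate that fails at corners. We observe that their pressure extrapolation is dual optimistic ascent (PI control), and hence, by the equivalence of Ramirez and Lacoste-Julien, an Augmented Lagrangian method. Decoupling the dual step from the optimism coefficient gives schemes of orders two to five that are stable on any bounded Lipschitz domain, uniformly in the time step, the viscosity and the final time. They attain full order, and the analysis covers finite elements. The dual step must depend on the domain. In particular, the classical second-order consistent splitting scheme can blow up exponentially. On each fixed smooth domain and finite time interval, we prove that this classical scheme nevertheless has its conjectured second-order accuracy.

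## 1 Introduction

Incompressible flow is a constrained evolution problem: the velocity must be divergence-free, and the pressure is the Lagrange multiplier. Since Chorin (1968) and Temam (1969), a standard approach has been to split each time step into a Helmholtz problem for each velocity component and a Poisson problem for the pressure.

The theory of these methods has two limitations. ① Projection schemes lose accuracy at walls. For the rotational scheme, the proved order for the velocity gradient and the pressure is $3/2$ (Guermond and Shen, 2004). ② Consistent splitting schemes (Guermond and Shen, 2003; Johnston and Liu, 2004) avoid this loss, but their stability is difficult to prove. Full accuracy of the second-order scheme, and stable splitting of higher order, are left open in the survey of Guermond, Minev and Shen (2006).

The strongest results we know are those of Huang and Shen (2023, 2025). They construct modified schemes of orders two to four and analyze them on $C^3$ domains, over finite time intervals and without spatial discretization. Their proofs use the commutator estimate of Liu, Liu and Pego (2007), which fails on domains with corners (Cozzi and Pego, 2011). This leaves a basic question: *on a general Lipschitz domain, is there an unconditionally stable splitting scheme of full order two or higher?*

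We answer it with an idea from constrained deep learning. Ramirez and Lacoste-Julien (2025) showed that an optimistic multiplier update is equivalent to a quadratic penalty, whose coefficient is the optimism coefficient and is independent of the dual step. In §3 we show that pressure extrapolation is such an update, with these two parameters set equal.

In §4 we separate them and obtain stable schemes of orders $2,\dots,5$ on every bounded Lipschitz domain (Theorem 1, Corollaries 1 and 2). The same penalty formulation shows that no dual step works on all domains, and that the classical second-order scheme can blow up (Theorem 2). Finally, we prove the conjectured finite-time accuracy of that scheme on $C^3$ domains (Theorem 3).

**Scope.** ① We consider no-slip boundary conditions. Stability is proved for the Stokes equations, and convergence also for bounded, time-regular Navier–Stokes solutions. ② The results are analytical. We do not optimize constants or report computations.

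## 2 Background

### 2.1 Incompressible Flow as a Constrained Problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Let $V=H_0^1(\Omega)^d$, normed by $\|\nabla v\|$, and let $Q$ be the mean-zero functions in $L^2(\Omega)$. We call these the *continuous spaces*. We also allow $V,Q$ to be finite-dimensional subspaces of them with $Q\subset H^1$.

Define $h(v)\in Q$ by $(h(v),q)=-(\operatorname{div}v,q)$ for all $q\in Q$. The Stokes problem is

$$
(u',v)+\nu(\nabla u,\nabla v)+(p,h(v))=\langle f,v\rangle\quad\forall v\in V,\qquad h(u)=0. \tag{Stokes}
$$

**Definitions.** The Neumann solver $\mathcal N:Q\to Q\cap H^1$ is given by $(\nabla\mathcal Nw,\nabla q)=(w,q)$ for all $q\in Q\cap H^1$. It is self-adjoint and positive. The map $P_\nabla v=\nabla\mathcal Nh(v)$ is the $L^2$ projection onto $\nabla(Q\cap H^1)$. Since $\|\operatorname{div}v\|\le\|\nabla v\|$ on $H^1_0$,

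$$
\|h(v)\|\le\|\nabla v\|,\qquad (\mathcal Nh(v),h(v))=\|P_\nabla v\|^2\le\|v\|^2. \tag{1}
$$

We denote by $\beta\in(0,1]$ the inf-sup constant of Assumption 1 in Appendix A. It is positive for the continuous spaces on every such $\Omega$.

### 2.2 Consistent Splitting

Let $\tau$ be the time step, $t_n=n\tau$ and $T=M\tau$. Write $\|x\|_{\ell^2(X)}^2=\tau\sum_{n=0}^M\|x^n\|_X^2$, omitting $X$ when it is $L^2$. Let $\zeta$ be the backward shift, $\zeta x^n=x^{n-1}$, and set

$$
\xi=1-\zeta,\qquad \delta=\sum_{j=1}^k\xi^j/j,\qquad D=\delta/\tau .
$$

Thus $D$ is the backward differentiation formula (BDF) of order $k$. Given a predicted pressure $p^n$, consistent splitting computes

$$
(Du^n,v)+\nu(\nabla u^n,\nabla v)+(p^n,h(v))=\langle f^n,v\rangle\quad\forall v\in V, \tag{S1}
$$

$$
r^n=\nu h(u^n)+\mathcal Nh(Du^n). \tag{S2}
$$

The corrected pressure is $\bar p^n=p^n+r^n$. The *classical scheme* predicts by extrapolation, $p^n=(1-\xi^k)\bar p^n$. For $k=2$ this reads $p^n=2\bar p^{n-1}-\bar p^{n-2}$.

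**Earlier ideas that we use.** Step (S2) applies the preconditioner of Cahouet and Chabard (1988). Reading a splitting scheme as a perturbation of the constraint goes back to Rannacher (1992). The passage from resolvent bounds to multistep estimates by Parseval's identity follows Lubich (1991).

**Literature gaps.** Guermond and Shen (2003) analyze the classical scheme for $k=1$. For $k=2$, the evidence has been computations and normal modes in special geometries. Guermond and Minev (2015) reach high order by bootstrapping artificial compressibility, which takes several velocity solves per step. We know of no earlier proof of stability and full second order on general Lipschitz domains for a scheme with a single pass of Helmholtz and Poisson solves.

### 2.3 Dual Optimism and the Augmented Lagrangian

Given constraint residuals $r^n$, dual optimistic ascent with dual step $\eta$ and optimism coefficient $\omega$ is

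$$
\mu^{n+1}=\mu^n+\eta r^n+\omega(r^n-r^{n-1}). \tag{OA}
$$

Ramirez and Lacoste-Julien (2025) substitute $\mu^{n+1}=\lambda^n+\omega r^n$. Then $\lambda^n=\lambda^{n-1}+\eta r^n$ is plain dual ascent, and the primal step sees a quadratic penalty with coefficient $\omega$. Zhao (2026) extends this to matrix coefficients. The penalty below is operator-valued and also depends on the temporal frequency.

## 3 Pressure Extrapolation is an Augmented Lagrangian Method

For $\eta\in(0,1]$, we replace extrapolation by

$$
\xi^kp^n=\kappa(\zeta)\,r^n+b^n,\qquad \kappa(\zeta)=(\xi+\eta\zeta)^{k-1}-\xi^k. \tag{S3}
$$

The algorithm has $b=0$; the source $b^n\in Q$ records errors in the analysis. Since $\kappa(0)=0$, (S3) gives $p^n$ explicitly from the previous $k$ steps. The choice $\eta=1$ is the classical scheme, and the cost per step is the same for every $\eta$.

### 3.1 Second Order

**Proposition 1 (Extrapolation is optimism).** *For $k=2$ and $b=0$, the pressure increment $\mu^n=p^n-p^{n-1}$ follows (OA) with $\omega=1$.*

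*Proof.* Here $\kappa=(1+\eta)\zeta-\zeta^2$, so (S3) at index $n+1$ is (OA). ∎

The difference of two consecutive instances of (S1) is a preconditioned primal step driven by $\mu^{n+1}=\lambda^n+r^n$. The scheme is therefore a single-step Augmented Lagrangian method, and the classical choice is $\eta=\omega$.

### 3.2 General Order

A solution has *zero history* if all its sequences vanish for $n<0$. Write $\hat x(\zeta)=\sum_{n\ge0}x^n\zeta^n$, and regard $\xi$, $\delta$, $\kappa$ as functions of a complex variable $\zeta$. Set

$$
s=\frac{\delta}{\tau},\qquad C_s=\nu+s\mathcal N,\qquad G=\frac1\xi\Big(1+\frac{\eta\zeta}{\xi}\Big)^{k-1},\qquad K=G-1=\frac{\kappa}{\xi^k}.
$$

Each factor $1+\eta\zeta/\xi$ is a PI block: a unit penalty plus a multiplier updated with step $\eta$. Eliminating the multipliers leaves only a penalty.

**Proposition 2 (Penalty form).** *For a solution with zero history and finitely supported sources, and for $\zeta$ near $0$,*

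$$
\hat p=KC_sh(\hat u)+\xi^{-k}\hat b,\qquad a_\zeta(\hat u,v)=\langle\hat f,v\rangle-\xi^{-k}(\hat b,h(v))\quad\forall v\in V, \tag{2}
$$

*where $a_\zeta(u,v)=s(u,v)+\nu(\nabla u,\nabla v)+K(C_sh(u),h(v))$. Moreover,*

$$
a_\zeta(u,u)=s\big(\|u\|^2-\|P_\nabla u\|^2\big)+\nu\big(\|\nabla u\|^2-\|h(u)\|^2\big)+Gs\|P_\nabla u\|^2+G\nu\|h(u)\|^2 \tag{3}
$$

*is a nonnegative combination of $s$, $1$, $Gs$ and $G$.*

*Proof.* Transforming (S2) gives $\hat r=C_sh(\hat u)$. Insert this into (S3), and the result into (S1). Then use (1). ∎

Identity (3) gives two routes to stability. If the four numbers lie in an open half-plane, the form is coercive. If the penalty $|G|$ is large, the problem is close to the constrained one, whatever the phase of $G$. A small ratio $\eta/\omega$ ensures that every frequency falls into one of these cases.

The second-order scheme of Huang and Shen is related. With shift parameter $\ell$, and after division by its viscous stencil, it has this $G$ with $\eta=1/\ell$, but a different time integrator.

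## 4 Implications and Discussion

### 4.1 Stability on Lipschitz Domains

**Theorem 1 (Unconditional stability).** *For each $k\in\{2,3,4,5\}$ there is $c_k>0$ with the following property. Let Assumption 1 hold and let $0<\eta\le c_k\beta^4$. Then, for all $\nu,\tau>0$ and all $M$, every solution of (S1)–(S3) with zero history satisfies*

$$
\nu\|\nabla u\|_{\ell^2}\le C\big(\|f\|_{\ell^2(V')}+\eta^{1-k}\|b\|_{\ell^2}\big), \tag{4}
$$

$$
\|\xi u/\tau\|_{\ell^2}+\|p\|_{\ell^2}\le C\big(\|f\|_{\ell^2}+\eta^{1-k}\|\nabla b\|_{\ell^2}\big). \tag{5}
$$

*The constant $C$ depends only on $k$, $\beta$ and $\Omega$.*

*Proof.* See Appendix B.1.

Arbitrary starting values are equivalent to sources supported on the first $2k$ steps. Hence every unforced solution satisfies $\sum_n\|\nabla u^n\|^2<\infty$, at every step size.

### 4.2 Convergence Results

An *exact start* sets $u^n=u(t_n)$, $p^n=p(t_n)$ and $r^n=0$ for $0\le n<k$, and then runs the scheme with $f^n=f(t_n)$ and $b=0$. Put $e_u^n=u^n-u(t_n)$ and $e_p^n=p^n-p(t_n)$. Superscripts in parentheses denote time derivatives.

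**Corollary 1 (Full order).** *In the setting of Theorem 1, let $(u,p)$ solve (Stokes) in $V\times Q$. With an exact start,*

$$
\nu\|\nabla e_u\|_{\ell^2}\le C\tau^k\big(\|u^{(k+1)}\|_{L^2(0,T;V')}+\eta^{1-k}\|p^{(k)}\|_{L^2(0,T;L^2)}\big),
$$

$$
T^{-1/2}\max_{n\le M}\|e_u^n\|+\|e_p\|_{\ell^2}\le C\tau^k\big(\|u^{(k+1)}\|_{L^2(0,T;L^2)}+\eta^{1-k}\|\nabla p^{(k)}\|_{L^2(0,T;L^2)}\big),
$$

*with $C$ as in Theorem 1.*

*Suppose instead that $(u,p)$, extended by zero to $t<0$, is $C^{k+3}$ in time with values in $V\times Q$. Then the scheme with zero history satisfies $\max_{n\le M}(\|\nabla e_u^n\|+\|e_p^n\|)=O(\tau^k)$ for fixed $T$.*

*Proof.* See Appendix B.2.

The first and last bounds need no additional spatial regularity, so they allow corner singularities.

**Corollary 2 (Navier–Stokes).** *In the setting of Theorem 1 with the continuous spaces, let $(u,p)$ solve the Navier–Stokes equations on $[0,T]$. Assume that $u$ is bounded, that $u^{(k)},p^{(k)}\in L^2(0,T;L^2)$ and that $u^{(k+1)}\in L^2(0,T;V')$. Add $(\tilde u^n\otimes\tilde u^n,\nabla v)$ to the right side of (S1), where $\tilde u^n=(1-\xi^k)u^n$ is explicit. With an exact start, $\|\nabla e_u\|_{\ell^2}=O(\tau^k)$ as $\tau\to0$.*

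*Proof.* See Appendix B.2.

### 4.3 The Dual Step Must Depend on the Domain

Decreasing $\eta$ enlarges the class of domains covered by Theorem 1, but the bound on the splitting error grows like $\eta^{1-k}$. The next result shows that no fixed $\eta$ avoids this trade-off.

Let $\Omega_N\subset\mathbb R^2$ be the disc of radius $2$ about the origin, with the closed discs of radius $N^{-2}$ about the $N$-th roots of unity removed.

**Theorem 2 (No universal dual step).** *Let $k\ge2$, $\eta\in(0,1]$ and $\nu=1$, and use the continuous spaces. For every sufficiently small $\tau$ there is a smooth force $f^0$ such that the following holds for all large $N$. On $\Omega_N$, the solution with zero history, $b=0$ and $f^n=0$ for $n\ge1$ satisfies*

$$
\limsup_{n\to\infty}\|\nabla u^n\|^{1/n}>1 .
$$

*In particular, this holds for the classical second-order scheme.*

*Proof.* See Appendix B.3.

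The small obstacles act as a wall for the velocity, while the Neumann solver barely detects them. The resulting phase lag destabilizes the multiplier update.

### 4.4 What Remains True for the Classical Scheme

In Theorem 2 the step size is fixed before the domain. In the opposite order, the classical scheme has its conjectured accuracy.

**Theorem 3 (Classical scheme on smooth domains).** *Let $\partial\Omega$ be $C^3$, let $k=2$ and $\eta=1$, and use the continuous spaces. There are $\gamma,C$, depending only on $\Omega$ and $\nu$, such that for $\tau\le1/\gamma$ every solution with zero history satisfies*

$$
\max_{n\le M}\|\nabla u^n\|+\|\Delta u\|_{\ell^2}+\|\nabla p\|_{\ell^2}\le Ce^{\gamma T}\big(\|f\|_{\ell^2}+\|\nabla b\|_{\ell^2}\big).
$$

*If $(u,p)$ solves (Stokes) with $u\in C^4([0,T];L^2)$ and $p\in C^3([0,T];H^1)$, an exact start gives $\max_{n\le M}(\|\nabla e_u^n\|+\|e_p^n\|)=O(\tau^2)$.*

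*Proof.* See Appendix B.4. This proof does not use the penalty form. It sharpens the commutator estimate of Liu, Liu and Pego to a bound on a numerical range.

## 5 Conclusion

Pressure extrapolation is an optimistic multiplier update whose dual step equals its optimism coefficient. Reading it as a penalty and reducing the dual step yields stable splitting of full order up to five on all bounded Lipschitz domains. It also reveals an instability of the classical scheme. We have not determined the best dependence of $\eta$ on $\beta$, or whether Theorem 3 extends to polygons.

# Appendix

## A Assumptions

**Assumption 1 (Uniform inf-sup condition).** There is $\beta\in(0,1]$ such that every $w\in Q$ equals $h(v)$ for some $v\in V$ with

$$
\beta\|\nabla v\|\le\|w\|,\qquad \beta\|v\|\le\|\nabla\mathcal Nw\| .
$$

**Continuous spaces.** On a bounded Lipschitz domain, the divergence has a linear right inverse that is bounded from mean-zero $L^2$ to $H_0^1$, and also from $(H^1)'$ to $L^2$ (Geißert, Heck and Hieber, 2006). For mean-zero $w$, the norms $\|w\|_{(H^1)'}$ and $\|\nabla\mathcal Nw\|$ are equivalent. Hence the assumption holds.

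**Finite elements.** Suppose that there is a Fortin operator bounded in both $L^2$ and $H_0^1$, and that the $L^2$ projection onto $Q$ is $H^1$-stable. The latter gives $\|w\|_{(H^1)'}\le C\|\nabla\mathcal Nw\|$ for $w\in Q$ and the discrete $\mathcal N$. Composing the right inverse with the Fortin operator then gives the assumption, with $\beta$ independent of the mesh size. This covers the MINI element on quasi-uniform meshes. See Mardal, Schöberl and Winther (2013), who also treat Taylor–Hood elements.

## B Proofs

All spaces are complexified. Inner products are linear in the first argument.

### B.1 Proof of Theorem 1

Let $2\le k\le5$. By the classical root condition for BDF, $\delta/\xi$ has no zeros in $|\zeta|\le1$, so $|\delta|$ and $|\xi|$ are comparable there. Let $\phi=\arg\xi$ and $\psi=\arg\delta$ be the continuous branches that vanish for real $\zeta<1$.

**Lemma 1 (Phase margin).** *There is $\theta_k\in(0,1]$ such that $|\psi|+|\phi|\le\pi-\theta_k|\xi|$ for $|\zeta|<1$.*

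*Proof.* The function $|\psi|+|\phi|+\theta_k|\xi|$ is bounded and subharmonic. It therefore suffices to prove the bound for $|\zeta|=1$, $\zeta\ne1$. By symmetry, take $\operatorname{Im}\xi\ge0$.

On this arc, $x:=|\xi|^2=\xi+\bar\xi$, so $\xi^2=x(\xi-1)$. This recurrence gives $\operatorname{Im}(\xi\delta)=xW_k(x)\operatorname{Im}\xi$, where

$$
W_2=\frac{1+x}{2},\quad W_3=\frac{3-x+2x^2}{6},\quad W_4=\frac{6+x-5x^2+3x^3}{12},\quad W_5=\frac{30+5x+11x^2-33x^3+12x^4}{60}.
$$

These are positive for $x\ge0$. For $W_4$, use $3x^3-5x^2\ge-500/243$. For $W_5$, use

$$
60W_5=12\big(x^2-\tfrac{11}{8}x-\tfrac23\big)^2+\tfrac{69}{16}x^2-17x+\tfrac{74}{3},
$$

where the last quadratic has negative discriminant.

Thus $\sin(\psi+\phi)>0$ on the open arc. Since $\psi+\phi=0$ at $\xi=2$, continuity gives $0\le\psi+\phi<\pi$. As $0\le\phi<\pi/2$, also $|\psi-\phi|<\pi$. Hence $|\psi|+|\phi|<\pi$.

As $\xi\to0$ along the arc, $\phi=\pi/2-|\xi|/2+O(|\xi|^2)$ and $\psi=\phi+|\xi|/2+O(|\xi|^2)$. So $\psi+\phi=\pi-|\xi|/2+O(|\xi|^2)$. Compactness finishes the proof. ∎

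Set

$$
\xi_0=\beta^2/10,\qquad c_k=\frac{\theta_k}{100\pi(k-1)}.
$$

The hypothesis on $\eta$ becomes $\eta\le\theta_k\xi_0^2/(\pi(k-1))$.

Define norms on $V$ and $Q$ by

$$
\|v\|_s^2=|s|\|v\|^2+\nu\|\nabla v\|^2,\qquad |w|_s^2=(C_{|s|}w,w),
$$

with dual norms $\|\cdot\|_*$ and $|q|_*^2=(C_{|s|}^{-1}q,q)$. By (1), $|h(v)|_s\le\|v\|_s$. The definitions and the identity $(q,w)=(\nabla q,\nabla\mathcal Nw)$ give

$$
\|f\|_*\le\min\big\{\nu^{-1/2}\|f\|_{V'},\,|s|^{-1/2}\|f\|\big\},\qquad |q|_*\le\min\big\{\nu^{-1/2}\|q\|,\,|s|^{-1/2}\|\nabla q\|\big\}. \tag{6}
$$

**Lemma 2 (Resolvent bound).** *For $|\zeta|<1$, every solution of (2) satisfies*

$$
\|\hat u\|_s+|\hat p|_*\le C(k,\beta)\big(\|\hat f\|_*+\eta^{1-k}|\hat b|_*\big).
$$

*Proof.* We omit hats. Put $U=\|u\|_s$, $F=\|f\|_*$ and $X=U+F$. Equations (2) imply

$$
s(u,v)+\nu(\nabla u,\nabla v)+(p,h(v))=\langle f,v\rangle. \tag{7}
$$

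For $w\in Q$, Assumption 1 gives $v$ with $h(v)=w$ and $\beta\|v\|_s\le|w|_s$. Testing (7) with these $v$ yields $\beta|p|_*\le X$. It remains to bound $U$.

Since $\operatorname{Re}(\zeta/\xi)>-1/2$,

$$
|G|\ge(1-\eta/2)^{k-1}/|\xi|\ge0.9/|\xi|. \tag{8}
$$

**Case 1: $|\xi|\le\xi_0$ (large penalty).** By (8), $|G|\ge9/\beta^2$. Hence

$$
|K|\ge\tfrac89|G|\ge8/\beta^2,\qquad |\kappa|\ge\tfrac89|1-(1-\eta)\zeta|^{k-1}\ge\tfrac89\eta^{k-1}.
$$

Also $|\delta/\xi-1|\le0.06$, so $|\arg s|\le2\pi/3$. Therefore $|sy+y'|\ge\frac12(|s|y+y')$ for all $y,y'\ge0$. By the spectral theorem, $|C_s^{-1}q|_s\le2|q|_*$.

The first equation of (2) says $h(u)=C_s^{-1}(p/K-b/\kappa)$. Testing (7) with $u$ gives

$$
\tfrac12U^2\le FU+|p|_*|h(u)|_s\le FU+\tfrac14X^2+\frac{2X|b|_*}{\beta|\kappa|}.
$$

Add $UF+F^2/2$ to both sides. It follows that $X\le8F+8|b|_*/(\beta|\kappa|)$.

**Case 2: $|\xi|\ge\xi_0$ (coercivity).** We have

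$$
|\arg G|\le|\phi|+(k-1)\frac{\pi\eta}{2\xi_0}\le|\phi|+\frac{\theta_k\xi_0}{2}.
$$

By Lemma 1, the numbers $1,s,G,Gs$ lie in a sector of opening $|\psi|+|\arg G|\le\pi-\theta_k\xi_0/2$. By (8), $|G|\ge0.45$. Projecting (3) onto the bisector of the sector gives

$$
|a_\zeta(u,u)|\ge0.45\sin(\theta_k\xi_0/4)\,U^2 .
$$

By (2), the left side is at most $(F+\xi_0^{-k}|b|_*)U$. ∎

**Proof of Theorem 1.** The scheme is causal, so we may set the sources to zero for $n>M$. Consider the operator $V\times Q\to V'\times Q$ whose components are the left side of (7) and $\xi^kp-\kappa C_sh(u)$. It is polynomial in $\zeta$ and invertible at $\zeta=0$. By Lemma 2, it is bounded below locally uniformly in $|\zeta|<1$.

By the method of continuity it is invertible throughout the disc, and its inverse is holomorphic. The Taylor coefficients of the resulting solution satisfy the scheme. Hence that solution is $(\hat u,\hat p)$.

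Lemma 2 and (6) give

$$
\nu\|\nabla\hat u\|\le C\big(\|\hat f\|_{V'}+\eta^{1-k}\|\hat b\|\big),\qquad |s|\|\hat u\|\le C\big(\|\hat f\|+\eta^{1-k}\|\nabla\hat b\|\big).
$$

Moreover $|\xi|/\tau\le C|s|$. Assumption 1 with $w=\hat p$ gives

$$
\beta\|\hat p\|\le C|s|\|\hat u\|+\nu\|\nabla\hat u\|+\|\hat f\|_{V'}.
$$

Apply Parseval's identity on $|\zeta|=\varrho$ and let $\varrho\uparrow1$. With Poincaré's inequalities, this proves (4) and (5). ∎

We also need a weighted version. Take $\varrho=e^{-\gamma\tau}$ with $0<\gamma\tau\le1$, so that $|s|\ge c\gamma$ on the circle. A subscript $\gamma$ means that the $n$-th term of a squared $\ell^2$ norm carries the weight $e^{-2\gamma t_n}$. Lemma 2 and (6) give

$$
\gamma\|u\|_\gamma^2+\nu\|\nabla u\|_\gamma^2\le C\nu^{-1}\big(\|f\|_{V',\gamma}^2+\eta^{2-2k}\|b\|_\gamma^2\big). \tag{9}
$$

### B.2 Proofs of the Corollaries

**Proof of Corollary 1.** Since $h(u(t))=0$, the triple $(e_u,e_p,r)$ solves (S1)–(S3) with zero history. Its sources vanish for $n<k$, and for $n\ge k$ they are

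$$
f^n=u'(t_n)-Du(t_n),\qquad b^n=-\xi^kp(t_n). \tag{10}
$$

By Taylor's formula with integral remainder, for any spatial norm $X$,

$$
\|f\|_{\ell^2(X)}\le C\tau^k\|u^{(k+1)}\|_{L^2(X)},\qquad \|b\|_{\ell^2(X)}\le C\tau^k\|p^{(k)}\|_{L^2(X)}.
$$

The first two bounds follow from Theorem 1 and $\max_n\|e_u^n\|\le T^{1/2}\|\xi e_u/\tau\|_{\ell^2}$.

For a flow that starts smoothly from rest, (10) holds for all $n$. The scheme commutes with $\xi/\tau$, so (4) gives $\|\nabla(\xi/\tau)^je_u\|_{\ell^2}=O(\tau^k)$ for $j\le2$. Summing in time bounds $\max_n\|\nabla e_u^n\|$ and $\max_n\|\nabla De_u^n\|$ by $O(\tau^k)$. Finally, Assumption 1 gives

$$
\beta\|e_p^n\|\le\|De_u^n\|_{V'}+\nu\|\nabla e_u^n\|+\|f^n\|_{V'}=O(\tau^k).\qquad∎
$$

**Proof of Corollary 2.** Since $u$ is bounded and $H_0^1\subset L^4$, convection adds to the source $f^n$ in (10) a term whose $V'$ norm is at most

$$
C\|\xi^ku(t_n)\|+C\sum_{j=1}^k\big(\|e_u^{n-j}\|+\|\nabla e_u^{n-j}\|^2\big).
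$$

The first term is $O(\tau^k)$ in $\ell^2$.

Suppose that $\|\nabla e_u^j\|\le\tau$ for all $j<n$, and apply (9) up to index $n$. A large fixed $\gamma$ absorbs the linear terms. For small $\tau$, the quadratic terms are absorbed as well. Thus

$$
\tau\sum_{j\le n}\|\nabla e_u^j\|^2\le C\tau^{2k},
$$

with $C$ independent of $n$ and $\tau$. In particular $\|\nabla e_u^n\|\le C\tau^{k-1/2}\le\tau$ for small $\tau$, which closes the induction. ∎

### B.3 Proof of Theorem 2

We first find an unstable mode of a limit problem and then transfer it to $\Omega_N$. That small obstacles can act as a Dirichlet wall while leaving a Neumann problem unaffected is classical (Rauch and Taylor, 1975).

Let $B$ be the disc of radius $2$, let $\Gamma$ be the unit circle, and let $V_\infty=H_0^1(B\setminus\Gamma)^2$. Let $P_\infty$ and $P_N$ be the $L^2$ projections onto $\nabla H^1(B)$ and $\nabla H^1(\Omega_N)$. We extend vector fields on $\Omega_N$ by zero. For finite $N$ and for $N=\infty$, put

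$$
a^N_\zeta(u,v)=s(u,v)+(\nabla u,\nabla v)+K\big[(\operatorname{div}u,\operatorname{div}v)+s(P_Nu,v)\big].
$$

For finite $N$ this is the form of Proposition 2.

Let $\mathcal O=\{|\zeta|<1:\ G\notin(-\infty,0]\}$. On $\mathcal O$, the principal part $(\|\nabla u\|^2-\|\operatorname{div}u\|^2)+G\|\operatorname{div}u\|^2$ is coercive after a rotation. So, uniformly in $N$ and locally uniformly on $\mathcal O$,

$$
c\|\nabla u\|^2\le|a_\zeta^N(u,u)|+C\|u\|^2. \tag{11}
$$

**Lemma 3 (An unstable mode).** *For all small $\tau$ there are $\zeta_0\in\mathcal O$ and $0\ne u_0\in V_\infty$ with $a^\infty_{\zeta_0}(u_0,\cdot)=0$. The form $a_\zeta^\infty$ has trivial kernel for $\zeta$ in a punctured neighborhood of $\zeta_0$.*

*Proof.* **Reduction to three equations.** In polar coordinates $(\rho,\vartheta)$, let

$$
p=\alpha_1\rho\,e^{i\vartheta}\quad(\rho<1),\qquad p=(\alpha_2\rho+\alpha_3/\rho)\,e^{i\vartheta}\quad(1<\rho<2).
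$$

In each of the two regions, solve $(s-\Delta)Y=0$ with $Y=\nabla p$ on the boundary, and set $u=(Y-\nabla p)/s$. Then $u\in V_\infty$, and $(s-\Delta)u+\nabla p=0$ in each region. In particular $u\neq0$ if $\alpha\ne0$. The function $w=\operatorname{div}u=\operatorname{div}Y/s$ has angular dependence $e^{i\vartheta}$ and satisfies $(s-\Delta)w=0$.

Let $\chi=(p+Kw)/(Ks)$, so that $\Delta\chi=w$ in each region. Impose three conditions:

1. $\chi$ is continuous across $\Gamma$.
2. $\partial_\rho\chi$ is continuous across $\Gamma$.
3. $\partial_\rho\chi=0$ at $\rho=2$.

They imply $P_\infty u=\nabla\chi$. For $v\in V_\infty$, the term of $a_\zeta^\infty(u,v)$ containing $K$ then equals $(Kw-Ks\chi,\operatorname{div}v)=-(p,\operatorname{div}v)$. Hence $a_\zeta^\infty(u,v)=0$.

**Asymptotics.** Let $m=\sqrt s\to\infty$ with $|\arg m|\le\pi/4$. In either region, a solution of $(s-\Delta)y=0$ with a fixed angular frequency satisfies

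$$
\partial_ny=my+O\big(\max\nolimits_{\text{boundary}}|y|\big)
$$

on each boundary circle, where $n$ is the outward normal. This follows from the large-argument expansions of the modified Bessel functions.

Apply this first to the components of $Y$, whose tangential derivatives on the boundary are $O(|\alpha|)$, and then to $w$. On each boundary circle,

$$
w=\partial_np/m+O(|\alpha|/|m|^2),\qquad \partial_nw=\partial_np+O(|\alpha|/|m|).
$$

Suppose that $\sigma=K/m$ stays in a compact subset of $\mathbb C\setminus\{0\}$. Multiply condition 1 by $Ks$, and conditions 2 and 3 by $s$. They become a linear system for $\alpha$ with matrix

$$
\begin{pmatrix}1+\sigma&\sigma-1&-1-\sigma\\ 1&-1&1\\ 0&1&-1/4\end{pmatrix}+O(1/|m|).
$$

Its determinant is $-2-\frac32\sigma+O(1/|m|)$.

**Locating a root.** Write $\tau=\frac{16}{9}\eta^{2-2k}\varepsilon^{2k+1}$ and $\xi=\varepsilon z$. Let $z$ range over a small closed disc about $z_0=e^{i\pi/(k+1/2)}$, contained in the sector $0<\arg z<\pi/k$. As $\varepsilon\to0$,

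$$
K=\eta^{k-1}\xi^{-k}(1+O(\varepsilon)),\qquad s=(\xi/\tau)(1+O(\varepsilon)).
$$

So $|m|\to\infty$, $|\arg m|\le\pi/4$ and $\sigma\to\frac43z^{-k-1/2}$. The determinant is holomorphic in $z$ and converges uniformly to $-2-2z^{-k-1/2}$, which vanishes at $z_0$. By Hurwitz's theorem it has a zero $z_\varepsilon\to z_0$. Take $\zeta_0=1-\varepsilon z_\varepsilon$.

**Isolation.** Consider the arc $\xi=\varepsilon|z_\varepsilon|e^{it}$, $0\le t\le\arg z_\varepsilon$. For small $\varepsilon$ we have $|\zeta|<1$ and $\arg G=-kt+O(\varepsilon)\in(-\pi,\pi)$ along it, so it lies in $\mathcal O$.

On $\mathcal O$, the form $a^\infty_\zeta$ defines a holomorphic family of operators, each the sum of an invertible and a compact one. At $t=0$ we have $s,G>0$, so the operator is invertible there. The analytic Fredholm theorem shows that $\zeta_0$ is an isolated singular point. ∎

**Lemma 4 (Passing to the limit).** *Suppose that $u_N\in H_0^1(\Omega_N)^2$ converges weakly to $u$ in $H_0^1(B)^2$, and that $\zeta_N\to\zeta\in\mathcal O$. Then $u\in V_\infty$, and $a^N_{\zeta_N}(u_N,v)\to a^\infty_\zeta(u,v)$ for every $v\in C_c^\infty(B\setminus\Gamma)^2$.*

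*Proof.* The discs $B_j$ of radius $4/N$ about the roots of unity cover $\Gamma$ with bounded overlap. Integrating radially from the hole shows that the mean of $u_N$ on $\partial B_j$ has size at most $C\sqrt{\log N}\,\|\nabla u_N\|_{L^2(B_j)}$. The scaled trace and Poincaré inequalities on each $B_j$ then give

$$
\|u_N\|_{L^2(\Gamma)}^2\le CN^{-1}\log N\,\|\nabla u_N\|^2\to0 .
$$

Hence $u\in V_\infty$.

It remains to show that $P_Nu_N\rightharpoonup P_\infty u$. Write $P_Nu_N=1_{\Omega_N}\nabla q_N$. Extend $q_N$ into each hole from the surrounding annulus of twice its radius, using one rescaled extension operator that preserves constants. The extended gradients are bounded in $L^2(B)$, so a subsequence converges weakly to some $\nabla q$.

The area of the holes tends to zero, so also $P_Nu_N\rightharpoonup\nabla q$. For every $\varphi\in H^1(B)$ we have $(P_Nu_N-u_N,\nabla\varphi)=0$. In the limit this gives $\nabla q=P_\infty u$. ∎

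**Proof of Theorem 2.** Choose a real $f^0\in C_c^\infty(B\setminus\Gamma)^2$ with $\int f^0\cdot u_0\ne0$. Suppose that $\limsup_n\|\nabla u^n\|^{1/n}\le1$ for infinitely many $N$. For these $N$, the generating function $\hat u_N$ is holomorphic in the unit disc. By (2) and analytic continuation, $a_\zeta^N(\hat u_N(\zeta),v)=(f^0,v)$ there.

Let $\mathcal D\subset\mathcal O$ be a closed disc about $\zeta_0$ such that $a^\infty_\zeta$ has trivial kernel on $\partial\mathcal D$. We claim that $\|\nabla\hat u_N\|$ is bounded on $\partial\mathcal D$, uniformly in $N$. Otherwise, normalize a sequence $\hat u_N(\zeta_N)$ whose norm diverges, and pass to a weak limit. By (11) and Rellich's theorem, the limit is nonzero. By Lemma 4, it lies in the kernel of $a_\zeta^\infty$ for some $\zeta\in\partial\mathcal D$. This proves the claim.

By the maximum principle, $\hat u_N(\zeta_0)$ is bounded too. By Lemma 4 and density, a weak limit $u$ satisfies $a^\infty_{\zeta_0}(u,v)=(f^0,v)$ for all $v\in V_\infty$. The form is complex symmetric, so

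$$
\int f^0\cdot u_0=a^\infty_{\zeta_0}(u,\bar u_0)=a^\infty_{\zeta_0}(u_0,\bar u)=0,
$$

a contradiction. ∎

### B.4 Proof of Theorem 3

Rescale time so that $\nu=1$. For $g\in L^2(\Omega)^d$, let $u\in H^2\cap H_0^1$ solve $\Delta u=g$, and define

$$
\mathcal Tg=P_\nabla(\Delta u-\nabla\operatorname{div}u).
$$

The field in parentheses is divergence-free. So $\mathcal T$ maps into the closed space $\mathcal H$ of gradients of harmonic $H^1$ functions. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

We use Theorem 1 of Liu, Liu and Pego (2007): on a bounded connected $C^3$ domain, for every $\epsilon>0$ there is $C_\epsilon$ such that

$$
\|\mathcal Tg\|^2\le(\tfrac12+\epsilon)\|g\|^2+C_\epsilon\|\nabla u\|^2. \tag{12}
$$

**Lemma 5.** *The operator $\mathcal T\Pi-\frac12\Pi$ is compact.*

*Proof.* This is a version of a known property of the Uzawa operator on smooth domains (Crouzeix, 1997). Let $g=\nabla q$, with $q$ harmonic and of mean zero. Then $\mathcal Tg-\frac12g=-\nabla(\operatorname{div}u-q/2)$, and $\operatorname{div}u-q/2$ is harmonic.

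Choose $\rho\in C^3(\bar\Omega)$ with $\rho=0$ and $\nabla\rho=n$ on $\partial\Omega$. The function $w=u\cdot\nabla\rho-\rho q/2$ lies in $H_0^1$, and

$$
\Delta w=2\nabla u:\nabla^2\rho+u\cdot\nabla\Delta\rho-\tfrac12q\Delta\rho .
$$

Since $\|\nabla u\|\le\|q\|$, elliptic regularity gives $\|w\|_{H^2}\le C\|q\|$. The functions $\nabla\rho\cdot\nabla w$ and $\operatorname{div}u-q/2$ have the same trace. By Dirichlet's principle, $\|\nabla(\operatorname{div}u-q/2)\|\le C\|q\|$. Rellich's theorem completes the proof. ∎

**Lemma 6 (Numerical range).** *There are $\theta<1$ and $C_0>0$ such that, for $E=2\zeta-\zeta^2$ with $|\zeta|\le1$ and for all $g$,*

$$
\operatorname{Re}\big[E(\mathcal Tg,g)\big]\le\theta\|g\|^2+C_0\|\nabla u\|^2 .
$$

*Proof.* Put $\mathcal T_1=\mathcal T(I-\Pi)$. By Lemma 5, $\mathcal T\mathcal T^*=\frac14\Pi+\mathcal T_1\mathcal T_1^*$ up to a compact operator, and both terms act within $\mathcal H$. The essential norms therefore satisfy $\|\mathcal T\|_e^2=\frac14+\|\mathcal T_1\|_e^2$. By (12), $\|\mathcal T\|_e^2\le\frac12$, so $\|\mathcal T_1\|_e\le\frac12$.

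Let $g_j$ be unit vectors tending weakly to zero, with $\|\Pi g_j\|\to a$ and $E_j\to E$. Then

$$
\limsup_j\operatorname{Re}\big[E_j(\mathcal Tg_j,g_j)\big]\le\tfrac12a^2\operatorname{Re}E+\tfrac12|E|\,a\sqrt{1-a^2}. \tag{13}
$$

The right side is less than $1$ for all $a\in[0,1]$ if $8\operatorname{Re}E+|E|^2<16$. For $|\zeta|=1$ and $y=\operatorname{Re}\zeta$,

$$
8\operatorname{Re}E+|E|^2=13+12y-16y^2\le61/4 .
$$

By subharmonicity, the same bound holds inside the disc. So the right side of (13) is at most some $\theta'<1$.

Fix $\theta\in(\theta',1)$. If the lemma failed for every $C_0$, there would be unit counterexamples $g_j$ with $\|\nabla u_j\|\to0$. These tend weakly to zero, and a subsequence contradicts (13). ∎

**Proof of Theorem 3.** Truncate the sources at $n=M$. With $f^n\in L^2$ and $b^n\in H^1$, induction gives $u^n\in H^2$ and $p^n\in H^1$. Applying $P_\nabla$ to (S1) and using (S2) yields

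$$
\nabla\bar p^n=P_\nabla f^n+\mathcal T\Delta u^n .
$$

Equation (S3) reads $\hat p=E\hat{\bar p}+\hat b$. Hence

$$
s\hat u-\Delta\hat u+E\mathcal T\Delta\hat u=F,\qquad F:=\hat f-EP_\nabla\hat f-\nabla\hat b .
$$

**Stability.** Let $\gamma=2C_0$ and $\gamma\tau\le1$. BDF2 is A-stable, so $\operatorname{Re}\delta>0$ in the unit disc. For $|\zeta|\le e^{-\gamma\tau}$, Harnack's inequality gives

$$
\operatorname{Re}s\ge\frac{3}{2\tau}\tanh(\gamma\tau/2)\ge C_0 .
$$

Testing with $-\Delta\hat u$ and using Lemma 6 gives $(1-\theta)\|\Delta\hat u\|\le\|F\|$. The equation then gives $|s|\|\hat u\|\le C\|F\|$.

As in Appendix B.1, the method of continuity and Parseval's identity on $|\zeta|=e^{-\gamma\tau}$ bound $\Delta u$, $\xi u/\tau$ and $\nabla p$ in $\ell^2$. The stated estimate follows because

$$
\max_n\|\nabla u^n\|^2\le2\|\xi u/\tau\|_{\ell^2}\|\Delta u\|_{\ell^2}.
$$

**Accuracy.** Apply the above to the errors, whose sources are (10). This gives the velocity bound. These sources are $O(\tau^2)$ at each step, in $L^2$ and $H^1$ respectively. For the pressure it therefore suffices to bound the mean-zero function $q^n$ defined by $\nabla q^n=\mathcal T\Delta e_u^n$.

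Let $\varphi=\mathcal N\hat q$, so that $\|\varphi\|_{H^2}\le C\|\hat q\|$. Integrate by parts in

$$
\|\hat q\|^2=(\Delta\hat e_u-\nabla\operatorname{div}\hat e_u,\nabla\varphi)
$$

and use the trace inequality. This gives

$$
\|\hat q\|\le C\|\nabla\hat e_u\|^{1/2}\|\Delta\hat e_u\|^{1/2}\le C|s|^{-1/4}\|F\|,
$$

where the last step uses $\|\nabla\hat e_u\|^2\le\|\hat e_u\|\|\Delta\hat e_u\|$.

By the assumed regularity, the truncated sources have total variation $O(\tau^2)$ in time. Hence $\|F\|\le C\tau^2/|\xi|$. Cauchy's formula gives, for $n\le M$,

$$
\|q^n\|\le Ce^{\gamma T}\tau^{9/4}\int_{-\pi}^{\pi}\big|1-e^{-\gamma\tau+it}\big|^{-5/4}\,dt\le Ce^{\gamma T}\gamma^{-1/4}\tau^2.\qquad∎
$$
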